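# Online bipartite matching with an imperfect distributional forecast

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online bipartite matching when the $n$ online vertices are drawn IID from an unknown distribution $p$ and the algorithm holds an untrusted forecast $q$ of $p$. The forecast may have exponentially large support, in which case even the whole input is too short to test whether $p=q$. We show that it can still be exploited in full at vanishing cost. One algorithm earns the value of the *optimal online policy* for $q$, up to $o(1)$, when the forecast is right. When the forecast is wrong, it keeps any competitive ratio attainable without advice, up to an additive $o(n)$.

The main tool is a test that decides from $O(n/\log\log n)$ arrivals whether an arbitrary adaptive policy would behave as forecast over all $n$ steps. It applies to all online problems whose decisions have bounded influence. For this class we determine the cost of using a forecast, up to constant factors, for every number $m\ge n$ of possible outcomes per step. The cost is $\Theta(n/\log\log n)$ when $m=\Theta(n)$, and it is sublinear exactly when $m=n^{1+o(1)}$. Against random-order inputs it is linear already for $m=O(n)$.

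## 1 Introduction

In online bipartite matching [KVV90], a set $U$ of $n$ offline vertices is known in advance and $n$ online vertices arrive one by one. Each arrival reveals its *type*, the set of its neighbors, and must be matched or discarded at once.

Choo, Gouleakis, Ling and Bhattacharyya [CGLB24] showed that under random arrivals, advice can be almost free. Their advice predicts how many vertices of each type will arrive. They check it on a sublinear prefix with an $L_1$ distance estimator and then either follow it or abandon it.

Such advice predicts the *realization* of the input. A traffic model predicts only its *distribution*, and when types are rich, most of today's types have never been seen before. Testing in $L_1$ is then impossible. If $q$ is uniform on all $2^n$ types and $p$ is uniform on $n^3$ random types, their distance is nearly maximal, yet $n$ arrivals cannot tell them apart.

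The benchmark changes too. A correct forecast $q$ is worth $V(q)$, the expected payoff of the best online algorithm that knows $q$. That algorithm is a dynamic program over exponentially many states. Its early choices may pay off only much later, so a failure noticed midway may be noticed too late.

**Goal 1.1.** *Arrivals are IID from an unknown $p$, and we are given a forecast $q$ with arbitrary support. Is there an algorithm that earns $V(q)$ when $p=q$ and keeps the best advice-free guarantee for every $p$?*

We reach this goal up to lower-order terms, and we identify how far it extends beyond matching.

**1. Achieving Goal 1.1 for matching.** Let $\beta$ be any competitive ratio attainable without advice, including the unknown optimal one. Our algorithm earns $V(q)-o(1)$ when $p=q$, and at least $\beta\cdot\mathrm{OPT}(p)-o(n)$ for every $p$ (Theorem 4.2). With Ranking as the baseline, it is within $O(n/\log\log n)$ of what Ranking actually earns on $p$ (Theorem 4.1).

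**2. Testing a policy from a small part of one run.** Let a policy choose among $O(n)$ outcomes per step, with arbitrary dependence on its earlier outcomes. We show that $O(n/\log\log n)$ samples suffice to test whether the forecast is accurate along the run that the policy *would* take under $p$ (Theorem 4.4). The bound does not depend on the number of types or states.

**3. The exact cost of a forecast.** Write $\ln^+=\max\{0,\ln\}$ and
$$\Lambda=1+\ln^+\frac{\ln n}{\ln(2m/n)} .$$
For the class of stable problems with $m\ge n$ outcomes (Section 2), a loss of $\Theta(n/\Lambda)$ is both sufficient and necessary (Theorems 4.1 and 3.1). For distributional advice, this gives a sharp answer to the question in [CGLB24] of which other online problems admit their approach. The same class forces linear loss if robustness is required in random order.

These results are information-theoretic and asymptotic. The algorithms take exponential time, and the constants are very large. The lower bounds concern the general class, and we do not claim that the rate is optimal for matching itself.

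## 2 Preliminaries and related work

**Online problems.** A problem with horizon $n$ and $m\ge n$ outcomes has a finite type set $\mathcal X$ and a payoff $R:[m]^n\to\mathbb R$. A *history* $h$ is a sequence of outcomes. When type $x$ arrives after history $h$, the algorithm appends an outcome from a nonempty *menu* $A(h,x)\subseteq[m]$. We may always increase $m$ by adding unused copies of an outcome.

Algorithms may be randomized and may remember everything. We write $\mathcal A(p)$ for the expected payoff of $\mathcal A$ on $n$ IID arrivals from $p$, and $\mathrm{OPT}(p)$ for the expected offline optimum. An algorithm is $\beta$-competitive if $\mathcal A(p)\ge\beta\,\mathrm{OPT}(p)$ for all $p$.

For matching, the outcomes are $U\cup\{\bot\}$, the menu is $x\cup\{\bot\}$, and $R$ counts the distinct vertices of $U$ chosen. Choosing $\bot$ or a used vertex leaves the arrival unmatched. Thus $m=n+1$.

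**Policies and stability.** A *policy* is a map $\pi(h,x)\in A(h,x)$. Let $W^\pi_p(h)$ be the expected final payoff when $\pi$ continues from $h$ under $p$. Backward induction gives a policy $\pi_q$ that is optimal under $q$ from every history, so $\pi_q(q)=V(q)$.

We call $\pi$ *stable under $p$* if $|W_p^\pi(hy)-W_p^\pi(hy')|\le1$ for all histories $h$ and outcomes $y,y'$. Since $W_p^\pi(h)$ is an average of the values $W_p^\pi(hy)$, stability implies
$$|W_p^\pi(h)-\pi(p)|\le |h| .\tag{1}$$
In particular, any two payoffs differ by at most $2n$.

**Lemma 2.1.** *Suppose that menus do not depend on the history and that changing one outcome changes $R$ by at most 1. Then $\pi_q$ is stable under $q$. For matching, Ranking with any fixed permutation is stable under every distribution.*

*Proof.* The recursion $W(h)=\mathbb E_{x\sim q}\max_{y\in A(x)}W(hy)$ preserves the property of being 1-Lipschitz in Hamming distance. This gives the first claim.

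For Ranking, feed the same arrivals to two runs whose used sets are nested and differ in at most one vertex. Each arrival preserves this relation. Hence $W(h\bot)\le W(hy)\le W(h\bot)+1$. ∎

**Forecast error.** Given $\pi$, let $p_h$ and $q_h$ be the laws of $\pi(h,x)$ for $x\sim p$ and $x\sim q$. Let $H_t$ be the history after $t$ steps of $\pi$ under the *true* distribution $p$. With TV denoting total variation distance, put
$$e_t=\mathbb E\,\mathrm{TV}(p_{H_t},q_{H_t}),\qquad \Delta_\pi=\frac1n\sum_{t=0}^{n-1}e_t,\qquad d_\pi=\max_h \mathrm{TV}(p_h,q_h).$$
Then $\Delta_\pi\le d_\pi\le \mathrm{TV}(p,q)$.

### 2.1 Matching with and without a known distribution

Ranking is $0.696$-competitive in random order [MY11], and hence under unknown IID arrivals. The known-IID model was introduced in [FMMM09]. See [DFM26] for recent optimal bounds and a separation from the unknown case. The optimal online algorithm was studied as a benchmark in [PPSW21]. Approximating $V(q)$ is APX-hard even for unweighted matching [TY26], so polynomial running time should not be expected in Goal 1.1.

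### 2.2 Learning-augmented algorithms for matching

The closest work is [CGLB24], from which we take the scheme of following advice on a prefix, testing it, and switching if necessary. Burathep, Erlebach and Moses [BEM26] removed an implicit perfect-matching assumption from its analysis, requiring only that the predicted matching have size $\Omega(n)$. Both papers allow a harder arrival model than ours and need much more informative advice.

| | Advice | Types in the advice | Consistent with | Robust against |
|---|---|---|---|---|
| [CGLB24], [BEM26] | realized type counts | at most $n$ | offline optimum | random order |
| This work | a distribution | unrestricted | online optimum | unknown IID |

Distributional advice has been studied for prophet inequalities and metric matching [CCM25]. For selecting a single item, optimal consistency and optimal robustness are incompatible [BHLL25, KK25].

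### 2.3 Distribution testing and other tools

Identity testing on $r$ types needs $\Omega(\sqrt r)$ samples [Pan08]. The idea of testing only what an algorithm needs comes from testable learning [RV23] and quality control [MRS25]. Other work tests a policy's value in a tabular decision process [AWPA25], or monitors an ongoing adaptive experiment against a simulator [Bor26]. Our test has to certify the part of the run that has not yet happened.

Several ingredients are standard: flattening [DK16], Paninski's statistic and perturbations [Pan08], the simulation lemma [KS02], the role of relative entropy in importance sampling [CD18], blowing-up [AGK76], and soft covering [Wyn75]. We prove the forms that we need, using the following inequality.

**Lemma 2.2** ([McD89]). *Let $f$ be a function of $k$ independent variables that changes by at most $c$ when one variable changes. Then $\mathbb E e^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2kc^2/8}$ for all real $\lambda$. In particular, each of the events $f\ge\mathbb Ef+u$ and $f\le\mathbb Ef-u$ has probability at most $e^{-2u^2/(kc^2)}$.*

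## 3 Impossibility results

**Theorem 3.1.** *There is a constant $c>0$ such that the following holds for all large $n$. In each part there are a problem, a forecast $q$ with $\pi_q$ stable under $q$, and a baseline policy $\sigma$ stable under every distribution.*

*(a) For any given $m\ge n$, every algorithm satisfies $\mathcal A(q)\le V(q)-cn/\Lambda$, or $\mathcal A(p)\le\sigma(p)-cn/\Lambda$ for some $p$. Moreover, no test with $cn/\Lambda$ samples distinguishes $p=q$ from $\Delta_{\pi_q}\ge1/5$ with error below $1/4$.*

*(b) For $m=8n$, every algorithm satisfies $\mathcal A(q)\le V(q)-cn$, or earns at least $cn$ less than $\sigma$ in expectation on some multiset of $n$ types arriving in random order.*

Both parts use one gadget. Each step is *safe* or *risky*, and the first step is safe. An outcome consists of a symbol and the mode of the next step. The history and the type dictate the symbol, while the algorithm chooses the mode. So the mode of a step is fixed before its type is seen.

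- A safe step pays $1/8$, and its symbol is ignored.
- The first $\ell\le n/2$ risky steps pay nothing. Their symbols form the *record*.
- Each later risky step pays an amount in $[0,1]$, specified below.

The baseline $\sigma$ always chooses safe and earns $n/8$. Put $V_0=\frac18+\frac{n-\ell-1}{2}$.

**Lemma 3.2.** *Let $6\le s\le n/2$, and suppose that:*

1. *Under $q$, each later risky step pays at most $1/2$ in conditional expectation, and always choosing risky earns at least $V_0-1$.*
2. *There is a random instance whose first $s$ arrivals have law within total variation distance $1/2$ of $q^s$. On it, the risky steps of any algorithm earn at most 1 in total, in expectation.*

*Then every algorithm loses at least $s/64-1$, either against $V(q)$ on $q$ or against $\sigma$ on some realization of the instance.*

*Proof.* Let $j\ge1$ be the number of safe steps. Under $q$, the expected payoff is at most the expectation of $j/8+(n-\ell-j)_+/2$. This expression is at most $V_0$, and at most $V_0-s/8$ when $j\ge s/2$.

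Let $E$ be the event that at least half of the first $s$ steps are safe. If $\Pr_q[E]\ge1/4$, then $\mathcal A(q)\le V_0-s/32\le V(q)+1-s/32$. Otherwise $E$ fails with probability at least $1/4$ on the random instance. The expected payoff there is at most $n/8-s/64+1$. ∎

*Proof of Theorem 3.1(a).* We hide a chain of keys. Each key locates a small bias, which in turn spells out a longer key.

**Construction.** Let $r=\lfloor m/4\rfloor$, and let the symbol set be $[r]\times\{\pm1\}$. Put
$$K=\max\Big\{1,\Big\lceil\log_2\frac{\ln m}{\ln(2m/n)}\Big\rceil\Big\}=O(\Lambda),\qquad b=\Big\lfloor\frac n{2K}\Big\rfloor,\qquad \ell=Kb,\qquad s=\lfloor b/10^4\rfloor .$$
Define $L_K=b/400$ and $L_j=\max\{L_{j+1}^2/r,\ \ln n\}$ for $1\le j<K$. Since $L_K/r\le n/(2m)$, downward induction gives $L_j\le L_K$ and
$$L_j\le\max\{r\,(n/2m)^{2^{K-j}},\ \ln n\}.$$
Hence $L_1^2\le r$. Let $\epsilon_j=\sqrt{100L_j/b}\le1/2$.

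For each level $j$, draw a codebook of $\lceil e^{L_j}\rceil$ independent uniform vectors in $\{\pm1\}^r$. A *key* $\kappa=(\kappa_1,\dots,\kappa_K)$ selects one codeword index per level. A type has one symbol-valued coordinate for every key prefix, of each length from $0$ to $K$.

Under $q$, the coordinates are independent and uniform. Under $p_\kappa$ they remain independent, with two changes.

- For $j\le K$, coordinate $(\kappa_1,\dots,\kappa_{j-1})$ equals $(i,z)$ with probability $(1+\epsilon_jzv_i)/(2r)$, where $v$ is codeword $\kappa_j$ of level $j$.
- Coordinate $\kappa$ is uniform conditioned on having sign $-1$.

The record has $K$ blocks of $b$ symbols. Block $j$ copies the coordinate indexed by the prefix decoded so far. From its symbols $(i_t,z_t)$, the next index is decoded as a codeword $v$ maximizing the score $\sum_tz_tv_{i_t}$. Each later risky step copies the coordinate of the fully decoded key. It pays 1 if the sign is $+1$ and 0 otherwise. Condition 1 of Lemma 3.2 is immediate.

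**Decoding succeeds.** Except with probability $4Ke^{2L_K-r/32}=o(1)$, any two codewords of the same level have inner product at most $r/4$. Assume this, and suppose that levels before $j$ were decoded correctly.

The types at risky steps are IID from $p_\kappa$, since modes are chosen in advance. The true score minus a wrong score is therefore a sum of $b$ independent terms in $[-2,2]$, each with mean at least $3\epsilon_j/4$. It is nonpositive with probability at most $e^{-9\epsilon_j^2b/128}\le e^{-7L_j}$. By a union bound, decoding fails with probability at most $2Kn^{-6}\le1/n$. After correct decoding, risky steps pay 0.

**The prefix reveals little.** Let $\chi^2$ be the chi-square divergence of $\mathbb E_\kappa\, p_\kappa^s$ from $q^s$, for uniform $\kappa$. Then
$$1+\chi^2=\mathbb E_{\kappa,\kappa'}\Big[\Big(\mathbb E_q\frac{p_\kappa\, p_{\kappa'}}{q^2}\Big)^s\Big].$$
Let $J$ be the length of the longest common prefix of $\kappa$ and $\kappa'$, and let $S_J=L_1+\dots+L_J$. The inner expectation is $\prod_{j\le J}(1+\epsilon_j^2)$ times one more factor. This factor is 2 if $J=K$. Otherwise it is $1+\epsilon_{J+1}^2\langle v,v'\rangle/r$, for two independent codewords $v,v'$.

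We have $s\epsilon_j^2\le L_j/100$. Averaged over the codebooks, the $s$-th power of the last factor is at most $\exp(L_{J+1}^2/(20000r))$ if $J<K$, and at most $e^{L_K/25}$ if $J=K$. Thus $J=0$ contributes at most $e^{1/20000}$.

Each value $J\ge1$ has probability at most $e^{-S_J}$. Its conditional contribution is at most $e^{S_J/2}$, using $L_{J+1}^2\le rL_J$ when $J<K$. Since $S_J\ge\ln n$,
$$\mathbb E\chi^2\le e^{1/20000}-1+K/\sqrt n\le1/2 .$$
Fix codebooks that satisfy both the inner product bound and $\chi^2\le1$. The total variation distance is then at most $1/2$, and Lemma 3.2 gives a loss of $\Omega(n/\Lambda)$.

Along its own run, $\pi_q$ makes every step after the first risky. After correct decoding, $\mathrm{TV}(p_h,q_h)\ge1/2$ for $n-\ell-1$ steps. So $\Delta_{\pi_q}\ge1/5$ under every $p_\kappa$, which gives the testing bound. Stability is checked after part (b). ∎

*Proof of Theorem 3.1(b).* Let the types and symbols be $[4n]$, let $q$ be uniform, and let a risky step copy its type. Put $\ell=\lfloor n/2\rfloor$ and $s=\lfloor n/50\rfloor$. Draw $10^s$ independent uniform sequences $G_i\in[4n]^n$.

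Let $D$ be the minimum, over $i$, of the number of record entries that do not occur in $G_i$. Each later risky step pays $\min\{1/2,D/\ell\}$. Under $q$ we have $\Pr[D<\ell/2]\le10^se^{-\ell/8}\le1/n$, which gives condition 1. On any ordering of any $G_i$, we have $D=0$.

The random instance is a uniformly chosen $G_i$ in random order. Let $P_G$ be the law of $s$ entries drawn without replacement from $G$. Since $\mathbb E_GP_G=q^s$, the chi-square divergence of the prefix from $q^s$ has expectation at most
$$10^{-s}(4n)^s\,\Pr\big[G(\alpha(t))=G(\alpha'(t))\text{ for all }t\le s\big],$$
where $\alpha,\alpha':[s]\to[n]$ are independent uniform injections.

The arcs $\alpha(t)\to\alpha'(t)$ form disjoint paths and cycles, counting loops as cycles. If there are $C$ cycles, the equalities hold with probability $(4n)^{C-s}$. Reveal $\alpha'$ one value at a time. At most one value closes a cycle at each step, so
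$$\mathbb E(4n)^C\le\big(1+4n/(n-s)\big)^s\le6^s .$$
Hence some choice of the $G_i$ has divergence at most 1, and Lemma 3.2 gives a loss of $\Omega(n)$.

**Stability in both parts.** Under $\sigma$, the latest outcome affects only the current and next payments.

For $\pi_q$, changing the next mode changes the optimal value by at most 1. Indeed, a player forced to play safe can imitate the other with a delay of one step. A player forced to play risky can imitate the other by replacing that player's first risky step with a safe one.

Changing the latest symbol changes the optimal value by at most 1 in (a), where expected future payments under $q$ do not depend on the record. In (b) it changes the value by at most $n/\ell\le3$. Dividing all payoffs by 4 therefore makes both policies stable. ∎

## 4 Imperfect forecasts for IID arrivals

Our algorithm uses two tests. The first, Rehearse, checks that $\pi_q$ will earn about $V(q)$. The second, a *ceiling test*, checks that the baseline's guarantee under $p$ is not much larger than $V(q)$. The ceiling test and the fallback depend on the baseline, and we specify them in Section 4.3.

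> **Algorithm 1: RehearseAndMatch**
>
> *Input:* forecast $q$, test parameters $K$ and $a$, prefix length $s\ge3\lceil n/K\rceil$.
>
> 1. Follow $\pi_q$ on the first $s$ arrivals, and store their types.
> 2. Run Rehearse for $\pi_q$, and the ceiling test, on the stored types.
> 3. If both pass, follow $\pi_q$ to the end. Otherwise run the fallback.

**Intuition behind Rehearse.** One could simulate the policy under $q$ and compare $p_h$ with $q_h$ at the simulated histories. Section 3 shows why this fails. Biases too small to detect can steer the real run to histories that are exponentially unlikely under $q$, where larger biases wait.

We therefore cut the horizon into $K$ blocks and consider the first block in which the error grows substantially. Before this block, the real run has small relative entropy from a run that we can simulate. A large enough collection of simulated runs then contains a good starting point for the block. We rehearse the block from all these points, reusing the same $n/K$ real samples, and test every history that we meet.

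The union bound forces the error threshold to grow by taking a fixed root in each block. Starting from $n^{-1/4}$, there is room for $\Theta(\log\log n)$ blocks.

For a tolerance $\eta\in[n^{-1/4},1)$, let
$$\Lambda_\eta=1+\ln^+\frac{\ln(1/\eta)}{\ln(2m/n)} .$$
At $\eta=n^{-1/4}$ we have $\Lambda_\eta=\Theta(\Lambda)$.

**Theorem 4.1.** *Consider any problem with $m\ge n$ outcomes and any forecast $q$ such that $\pi=\pi_q$ is stable under $q$. Let the baseline $\mathcal B$ be a random mixture of policies $\sigma$, each stable under every distribution. For every $\eta\in[n^{-1/4},1)$ there is an algorithm $\mathcal A$ such that:*

*(a) $\mathcal A(p)\ge V(q)-n\,d_\pi-4ne^{-\sqrt n}$ whenever $d_\pi$ and all $d_\sigma$ are at most $\eta$. In particular, $\mathcal A(q)\ge V(q)-o(1)$.*

*(b) $\mathcal A(p)\ge\mathcal B(p)-O(n/\Lambda_\eta)$ for every $p$.*

At $\eta=n^{-1/4}$ this matches Theorem 3.1(a). By Lemma 2.1, it applies to matching with Ranking as the baseline. For matching we can also drop every assumption on how the baseline works.

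**Theorem 4.2.** *For every $\varepsilon>0$ there is $\eta>0$ such that the following holds for all large $n$. Given any forecast $q$ and any $\beta$-competitive matching algorithm $\mathcal B$, there is an algorithm $\mathcal A$ such that:*

*(a) $\mathcal A(p)\ge V(q)-n\,\mathrm{TV}(p,q)-4ne^{-\sqrt n}$ whenever $\mathrm{TV}(p,q)\le\eta$.*

*(b) $\mathcal A(p)\ge\beta\,\mathrm{OPT}(p)-\varepsilon n$ for every $p$. If $\mathrm{OPT}(q)\ge\varepsilon n$, then $\mathcal A$ is also $(\beta-\varepsilon)$-competitive.*

Letting $\varepsilon\to0$ slowly with $n$ gives the form stated in the introduction.

### 4.1 Effect of forecast quality on the payoff

**Lemma 4.3.** *If $\pi$ is stable under $q$, then almost surely*
$$|W_p^\pi(H_s)-W_q^\pi(H_s)|\le\sum_{t= s}^{n-1}\mathbb E\big[\mathrm{TV}(p_{H_t},q_{H_t})\mid H_s\big].$$
*In particular, $|\pi(p)-\pi(q)|\le n\Delta_\pi$.*

*Proof.* Given $H_t=h$, the increment $W_q^\pi(H_{t+1})-W_q^\pi(H_t)$ has mean $\sum_y(p_h(y)-q_h(y))W_q^\pi(hy)$. By stability, this is at most $\mathrm{TV}(p_h,q_h)$ in absolute value. Sum over $t$ and use $W_q^\pi(H_n)=R(H_n)$. ∎

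### 4.2 Testing forecast quality by rehearsal

Fix an integer $K\ge1$ and a number $0<a\le n/(1000Km)$. Put $b=\lceil n/K\rceil$ and $t_k=\min\{kb,n\}$. Define thresholds by
$$\tau_K=a,\qquad \tau_{k-1}=\tau_k^{11}.$$

**Theorem 4.4.** *Suppose $\tau_0\ge n^{-1/4}$. For every policy $\pi$ and forecast $q$, Rehearse uses $3b$ samples from $p$ and satisfies the following.*

- *If $d_\pi\le\tau_0$, it passes with probability at least $1-e^{-\sqrt n}$.*
- *If $\Delta_\pi>a$, it fails with probability at least $1-2a$.*

No stability is assumed here. The hypothesis forces $n\ge10^{132}$, $K\le\ln n$ and $m\le n^{5/4}$. For $1\le k\le K$ and $\tau=\tau_k$, it also gives
$$\tau\le10^{-3},\qquad 1000\tau m\le b\le m,\qquad n\tau^{11}\ge n^{3/4}.\tag{2}$$

We first need a test for a single history, with exponentially small error.

**Lemma 4.5.** *Let $\mu$ be a known distribution on $[m]$, let $4\le b\le m$, and let $0<\tau\le b/(1000m)$. There is a test on $b$ samples from an unknown $\lambda$ that passes if $\mathrm{TV}(\lambda,\mu)\le\tau^3/2$ and fails if $\mathrm{TV}(\lambda,\mu)\ge\tau/4$. In each case it errs with probability at most $e^{-b\tau^6/2}$.*

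*Proof.* Split each outcome $y$ into $\lfloor m\mu(y)\rfloor+1$ bins, and send each sample to a uniform bin of its outcome. This preserves total variation distance. There are at most $2m$ bins, with masses $\lambda_j$ and $\mu_j\le1/m$.

Let $T$ be the number of empty bins plus $\sum_{i=1}^b(1-\mu_{j_i})^{b-1}$, where $j_i$ is the bin of sample $i$. Changing one sample changes $T$ by at most 2. With $f(z)=(1-z)^b$,
$$\mathbb E_\lambda T-\mathbb E_\mu T=\sum_j\big[f(\lambda_j)-f(\mu_j)-f'(\mu_j)(\lambda_j-\mu_j)\big].$$
Every summand is nonnegative by convexity. On $[0,1/m]$ we have $f''\ge b(b-1)/e\ge b^2/4$. Keeping only the bins with $\lambda_j<\mu_j$ and applying Cauchy–Schwarz gives
$$\mathbb E_\lambda T-\mathbb E_\mu T\ge\frac{b^2\,\mathrm{TV}(\lambda,\mu)^2}{16m}.$$
In the far case this is at least $3b\tau^3$. In the near case, coupling the samples bounds the difference by $2b\,\mathrm{TV}(\lambda,\mu)\le b\tau^3$. The test fails when $T>\mathbb E_\mu T+2b\tau^3$, and Lemma 2.2 bounds both errors. ∎

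> **Algorithm 2: Rehearse**
>
> *Input:* policy $\pi$, forecast $q$, and independent samples $X,Y,Z\sim p^b$.
>
> Let $g=\lceil\sqrt{2n\ln n}\,\rceil$. For every history $h$, let
> $$r_h(y)=\frac{1+|\{i:\pi(h,Y_i)=y\}|}{b+m}.$$
> For $k=1,\dots,K$, with $\tau=\tau_k$ and $\theta=\tau^{11}$:
>
> 1. Draw $\lceil e^{n\tau^7}\rceil$ independent *starts*. A start is a history of length $t_{k-1}$, generated by drawing each next outcome from $(1-\theta)q_h+\theta r_h$, where $h$ is the history so far.
> 2. From each start, run $\pi$ on $X_1,X_2,\dots$ until the history has length $t_k-1$. Repeat this for every way of overriding at most $g$ outcomes of the run by arbitrary outcomes. Let $\mathcal C_k$ be the set of histories visited, including the starts.
> 3. For each $h\in\mathcal C_k$, apply Lemma 4.5 to $\pi(h,Z_1),\dots,\pi(h,Z_b)$, with reference $q_h$ and parameter $\tau$.
>
> Pass if and only if all these tests pass.

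A small total variation error can cause a large relative entropy with respect to $q_h$. Mixing in $r_h$ controls this without a factor of $\log m$, which would destroy the recursion.

**Lemma 4.6.** *In round $k$, every fixed history $h$ satisfies*
$$\mathbb E_Y\,\mathrm{KL}\big(p_h\,\big\|\,(1-\theta)q_h+\theta r_h\big)\le2\theta+12\,\mathrm{TV}(p_h,q_h)\ln(1/\tau).$$

*Proof.* Fix $y$ with $p_h(y)>0$. Write $p_h(y)=u+v$, where $u=\min\{p_h(y),q_h(y)\}$. By the log-sum inequality, $y$ contributes at most
$$u\ln\frac{u}{(1-\theta)q_h(y)}+v\ln\frac{v}{\theta r_h(y)}\le2\theta u+v\ln\frac{p_h(y)}{\theta r_h(y)}.$$
For $N\sim\mathrm{Bin}(b,z)$ we have $\mathbb E\frac1{1+N}\le\frac1{(b+1)z}$. Hence, by (2),
$$\mathbb E_Y\frac{p_h(y)}{r_h(y)}\le\frac{b+m}{b+1}\le\frac1\tau .$$
By Jensen's inequality, the expected contribution of $y$ is at most $2\theta u+12v\ln(1/\tau)$. Summing over $y$ proves the lemma. ∎

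*Proof of Theorem 4.4.* The set $\mathcal C_k$ is independent of $Z$. By (2), each test in round $k$ errs with probability at most $e^{-500n\tau^7}$.

**Completeness.** We have
$$|\mathcal C_k|\le\lceil e^{n\tau^7}\rceil\cdot b\,(bm+1)^g\le e^{3n\tau^7},$$
because $\ln(b(bm+1)^g)\le n^{3/4}\le n\tau^7$. If $d_\pi\le\tau_0$, then every history is in the near case of Lemma 4.5. So Rehearse fails with probability at most $Ke^{-497n^{3/4}}\le e^{-\sqrt n}$.

**Soundness.** Suppose $\Delta_\pi>a$. Let $\Delta_k=\frac1n\sum_{t<t_k}e_t$, so that $\Delta_0=0$ and $\Delta_K>\tau_K$. Take the first $k$ with $\Delta_k>\tau_k$, and use the notation of round $k$. Then $\Delta_{k-1}\le\theta\le\tau/2$. Hence some $t\in[t_{k-1},t_k)$ has $e_t\ge\tau/2$.

Call a history $h$ *bad* if $\mathrm{TV}(p_h,q_h)\ge\tau/4$. Then $H_t$ is bad with probability at least $\tau/4$. Call a history of length $t_{k-1}$ *promising* if the run from it under $p$ is bad at time $t$ with probability at least $\tau/8$. Let $\mathcal S$ be the set of promising histories, and let $P$ be the law of $H_{t_{k-1}}$. Then $P(\mathcal S)\ge\tau/8$.

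*Step 1 finds a promising start.* Let $Q$ be the law of one start, given $Y$. The law $P$ does not depend on $Y$. The chain rule and Lemma 4.6 therefore give
$$\mathbb E_Y\mathrm{KL}(P\|Q)\le2n\theta+12n\Delta_{k-1}\ln(1/\tau)\le n\tau^{11}\big(2+12\ln(1/\tau)\big)\le n\tau^{10}/2 .$$
By Markov's inequality, $\mathrm{KL}(P\|Q)\le n\tau^9/2$ with probability at least $1-\tau$. In that case, data processing gives
$$P(\mathcal S)\ln\frac1{Q(\mathcal S)}\le\mathrm{KL}(P\|Q)+\ln2\le n\tau^9 .$$
So $Q(\mathcal S)\ge e^{-8n\tau^8}\ge e^{-n\tau^7/2}$, and some start is promising except with probability $1/n$.

*Step 2 reaches a bad history.* Fix the first promising start, which is independent of $X$. Let $E\subseteq\mathcal X^b$ be the set of arrival sequences that lead from it to a bad history at time $t$. Then $p^b(E)\ge\tau/8\ge1/n$.

Let $f(X)$ be the Hamming distance from $X$ to $E$. The lower tail in Lemma 2.2 gives $\mathbb Ef\le\sqrt{b\ln n/2}$. The upper tail then gives $f(X)\le g$, except with probability $1/n$. If $X$ differs from some $X'\in E$ in at most $g$ places, then the run on $X'$ is a run on $X$ with at most $g$ overrides. So $\mathcal C_k$ contains a bad history.

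*Step 3 detects it.* The test at the first bad history in $\mathcal C_k$ fails except with probability $1/n$. Altogether, Rehearse passes with probability at most $\tau+3/n\le2a$. ∎

### 4.3 Completing the analysis

The decision to switch is correlated with the state reached after the prefix. The next lemma accounts for this.

**Lemma 4.7.** *Let $\pi=\pi_q$ be stable under $q$. Suppose that after every possible prefix, the fallback has conditional expected final payoff at least $F$.*

*(i) If $\Delta_\pi\le a$, then $\mathcal A(p)\ge\min\{V(q)-s,\ F\}-an$.*

*(ii) If $\mathcal A$ continues with $\pi$ with probability at most $\delta$, then $\mathcal A(p)\ge F-2\delta n$. For nonnegative payoffs, also $\mathcal A(p)\ge(1-\delta)F$.*

*Proof.* Let $E$ be the event of continuing with $\pi$. The later arrivals are independent of the prefix and the tests, so
$$\mathcal A(p)\ge\mathbb E[\mathbf 1_EW_p^\pi(H_s)]+\Pr[E^c]\,F .$$
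By Lemma 4.3 and (1), the first term is at least $\Pr[E](V(q)-s)-n\Delta_\pi$. This gives (i). For (ii), every payoff is at least $F-2n$, and in the nonnegative case at least 0. ∎

*Proof of Theorem 4.1.* Let $\Gamma=\ln(1/\eta)/\ln(2m/n)$ and $K=\lfloor(\ln\Gamma)/5\rfloor$. If $K<4$, then $\Lambda_\eta=O(1)$, and following $\pi$ throughout satisfies both claims.

Otherwise take $a=n/(1000Km)$ and $s=3b$. Since $\ln(1/a)\le11^K\ln(2m/n)$,
$$\ln(1/\tau_0)=11^K\ln(1/a)\le121^K\ln(2m/n)\le\ln(1/\eta).$$
Thus $\tau_0\ge\eta$, and Theorem 4.4 applies.

Draw the baseline policy $\sigma$ in advance. The ceiling test is Rehearse for $\sigma$. The fallback is to follow $\sigma$ from the current history, so (1) allows $F=\sigma(p)-s$.

For (a), both tests pass except with probability $2e^{-\sqrt n}$. Hence $\mathcal A(p)\ge\pi(p)-4ne^{-\sqrt n}$, and Lemma 4.3 gives the claim.

For (b), there are two cases.

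**Case 1:** $\Delta_\pi>a$ or $\Delta_\sigma>a$. The algorithm continues with probability at most $2a$. By Lemma 4.7(ii), it earns at least $\sigma(p)-s-4an$.

**Case 2:** both are at most $a$. Lemma 4.3 gives $\sigma(p)\le\sigma(q)+an\le V(q)+an$. By Lemma 4.7(i), the algorithm earns at least $\sigma(p)-s-2an$.

In both cases the loss is $O(n/K)=O(n/\Lambda_\eta)$. Averaging over $\sigma$ completes the proof. ∎

An arbitrary baseline may remember entire types, so we cannot rehearse it. For matching we bound the offline optimum instead. The next lemma is proved in Appendix A.

**Lemma 4.8.** *For every $\xi\in(0,1/100)$ there is $\eta'>0$ such that, for all large $n$ and every matching forecast $q$, some test on at most $\xi n$ samples has the following property. It passes if $\mathrm{TV}(p,q)\le\eta'$ and fails if $\mathrm{OPT}(p)>\mathrm{OPT}(q)+6\xi n$. In each case it errs with probability at most $e^{-\sqrt n}$.*

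*Proof of Theorem 4.2.* We may assume $\varepsilon\le1/2$. Put
$$\xi=\varepsilon^2/100,\quad K=\lceil4/\xi\rceil,\quad a=1/(2000K),\quad s=\lfloor\xi n\rfloor,\quad \eta=\min\{\tau_0,\eta'\}.$$
Use Lemma 4.8 as the ceiling test. Part (a) follows as before.

The fallback starts a fresh copy of $\mathcal B$ and feeds it $n$ virtual arrivals. Each is independently the empty type with probability $2\xi$, and otherwise the next real arrival. We copy the choices of $\mathcal B$. Every offline vertex that it chooses ends up matched, either now or in the prefix.

The virtual arrivals are IID, and their expected optimum is at least $(1-2\xi)\mathrm{OPT}(p)$. For large $n$, the real arrivals run out with probability at most $\xi$. This event depends only on our coins, so it costs at most $\xi\,\mathrm{OPT}(p)$. We may therefore take $F=(\beta-3\xi)\mathrm{OPT}(p)$.

**Case 1:** $\Delta_\pi>a$ or $\mathrm{OPT}(p)>\mathrm{OPT}(q)+6\xi n$. The algorithm continues with probability at most $\xi$. Lemma 4.7(ii) gives $\mathcal A(p)\ge(\beta-4\xi)\mathrm{OPT}(p)$.

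**Case 2:** neither holds. Then
$$V(q)\ge\mathcal B(q)\ge\beta\,\mathrm{OPT}(q)\ge\beta\,\mathrm{OPT}(p)-6\xi n .$$
Lemma 4.7(i) gives $\mathcal A(p)\ge\beta\,\mathrm{OPT}(p)-8\xi n$.

Suppose also that $\mathrm{OPT}(q)\ge\varepsilon n$. The greedy algorithm shows that $V(q)\ge\mathrm{OPT}(q)/2$, so
$$\mathrm{OPT}(p)\ge\pi(p)\ge V(q)-an\ge\varepsilon n/3 .$$
Hence $8\xi n\le\varepsilon\,\mathrm{OPT}(p)$, as required. ∎

## 5 Extensions

### 5.1 Noisy and learned forecasts

Choo et al. asked for an error measure that is less sensitive to edge noise than $L_1$. For matching, let $d(p,q)$ be the maximum, over orderings of $U\cup\{\bot\}$, of the total variation distance between the laws of the first menu entry under $p$ and under $q$.

At each history, Ranking and the optimal policies choose the first menu entry in some ordering. Their errors $d_\pi$ are thus at most $d(p,q)$. Lemma 4.3, applied to $\pi_p$ with the two distributions exchanged, gives $V(p)\le V(q)+n\,d(p,q)$. So Theorem 4.1 yields
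$$\mathcal A(p)\ge V(p)-2n\,d(p,q)-o(1)\qquad\text{whenever }d(p,q)\le\eta .$$
For any $\eta=o(1)$ in the allowed range, the loss against Ranking is $o(n)$ on every $p$.

Two examples have small $d$, although their $L_1$ error can be nearly maximal.

- If $p$ is obtained from $q$ by deleting each edge independently with probability $\rho$, then $d(p,q)\le\rho$.
- If $q$ is the empirical distribution of $N$ past arrivals, then $d(p,q)=O(\sqrt{n\log n/N})$ with high probability. This follows from Lemma 2.2 and a union bound over orderings and sets of outcomes.

Thus $n\ln^2n$ past arrivals, used with $\eta=(\ln n)^{-1/3}$, give the online optimum up to $o(n)$. They cost only $o(n)$ against Ranking if the traffic has since changed arbitrarily.

### 5.2 Edge weights

Now let a type be a vector $x\in\{0,1/w,\dots,1\}^U$ of edge weights, where $w=n^{o(1)}$.

**Corollary 5.1.** *For every forecast $q$ and every $\beta$-competitive baseline with $\beta\le1-1/e$, there is an algorithm with $\mathcal A(q)\ge V(q)-o(1)$ and $\mathcal A(p)\ge\beta\,\mathrm{OPT}(p)-o(n)$ for all $p$.*

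This covers the asymptotically $1/e$-competitive algorithm of [KRTV13].

*Proof.* An outcome is $\bot$ or a pair consisting of a vertex and a weight, so $m=n^{1+o(1)}$. The payoff sums the first weight assigned to each vertex. It is 2-Lipschitz, so Lemma 2.1 applies after scaling. Choose $K,a,s$ as in Theorem 4.1, with $\eta=n^{-1/4}$. Restarting $\mathcal B$ after the prefix earns at least $\mathcal B(p)-2s$.

Let $\mathrm{LP}(q)$ be the maximum of $n\,\mathbb E_q\sum_ux_uz(x,u)$ over $z\ge0$ with $\sum_uz(x,u)\le1$ for all $x$ and $n\,\mathbb E_qz(x,u)\le1$ for all $u$. Propose $u$ with probability $z(x,u)$ for an optimal $z$, and keep the first proposal to each vertex. This earns at least $(1-1/e)\mathrm{LP}(q)$, so $V(q)\ge\beta\,\mathrm{LP}(q)$.

By duality there are prices $\lambda_u\ge0$ with
$$\mathrm{LP}(q)=\sum_u\lambda_u+n\,\mathbb E_q\max_u(x_u-\lambda_u)_+ .$$
The same expression with $\mathbb E_p$ bounds $\mathrm{OPT}(p)$ from above. The ceiling test estimates this one expectation from the prefix. By Lemma 2.2, it can pass $p=q$ and fail whenever $\mathrm{OPT}(p)>\mathrm{LP}(q)+n^{0.9}$, with error at most $e^{-\sqrt n}$. For all remaining $p$ we have $V(q)\ge\beta\,\mathrm{OPT}(p)-n^{0.9}$. Theorem 4.4 and Lemma 4.7 now give the claim. ∎

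## 6 Discussion and future directions

Under IID arrivals, a forecast can be followed optimally and safely even when it cannot be verified. For stable problems, the cost is governed by the number of outcomes per step, whatever the number of types or states. Three questions remain open.

1. **The rate for matching.** Can the structure of matching reduce the loss to $n^{1-\Omega(1)}$?
2. **Random order for matching.** Can one earn $V(q)-o(n)$ under $q$ and remain $(\beta-o(1))$-competitive in random order? By Theorem 3.1(b), a proof must use more than stability.
3. **Efficient tests.** Which efficiently computable policies can be tested in polynomial time?

## References

- [AGK76] R. Ahlswede, P. Gács, J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1976.
- [AWPA25] K. Ariu, P.-A. Wang, A. Proutiere, K. Abe. Policy testing in Markov decision processes. arXiv:2505.15342.
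- [BEM26] K. Burathep, T. Erlebach, W. K. Moses Jr. Learning-augmented online bipartite matching in the random arrival order model. SOFSEM 2026.
- [BHLL25] T. Bai, Z. Huang, C. S. Lee, D. Li. Optimal stopping with a predicted prior. arXiv:2511.03289.
- [Bor26] E. Bortolato. Betting against the simulator: Monte Carlo e-processes under adaptive actions. arXiv:2611.37583.
- [BT09] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.
- [CCM25] C. Canonne, K. Chen, J. Mestre. With a little help from my friends: exploiting probability distribution advice in algorithm design. Preprint, 2025.
- [CD18] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
- [CGLB24] D. Choo, T. Gouleakis, C. K. Ling, A. Bhattacharyya. Online bipartite matching with imperfect advice. ICML 2024.
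- [DFM26] P. Dütting, M. Feldman, M. Molina. Optimal online stochastic matching. arXiv:2610.19866.
- [DK16] I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. FOCS 2016.
- [FMMM09] J. Feldman, A. Mehta, V. Mirrokni, S. Muthukrishnan. Online stochastic matching: beating $1-1/e$. FOCS 2009.
- [GT56] I. J. Good, G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.
- [KK25] G. Kehne, T. Kesselheim. Prophet and secretary at the same time. Preprint, 2025.
- [KRTV13] T. Kesselheim, K. Radke, A. Tönnis, B. Vöcking. An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions. ESA 2013.
- [KS02] M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- [KVV90] R. Karp, U. Vazirani, V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC 1990.
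- [KW82] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.
- [McD89] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- [MRS25] C. Marcussen, R. Rubinfeld, M. Sudan. Quality control in sublinear time: a case study via random graphs. arXiv:2508.16531.
- [MY11] M. Mahdian, Q. Yan. Online bipartite matching with random arrivals: an approach based on strongly factor-revealing LPs. STOC 2011.
- [NO08] H. Nguyen, K. Onak. Constant-time approximation algorithms via local improvements. FOCS 2008.
- [Pan08] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.
- [PPSW21] C. Papadimitriou, T. Pollner, A. Saberi, D. Wajc. Online stochastic max-weight bipartite matching: beyond prophet inequalities. EC 2021.
- [RV23] R. Rubinfeld, A. Vasilyan. Testing distributional assumptions of learning algorithms. STOC 2023.
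- [TY26] Y. Teng, Z. Yang. Computational hardness of online stochastic matching. arXiv:2611.23157.
- [Wyn75] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

## A Deferred proof of Lemma 4.8

We use the forecast to choose an upper bound on the matching size that is nearly tight under $q$ and can be evaluated locally. The proof combines a fingerprint argument in the style of [KW82], locality of bounded-degree matching [NO08], and extrapolation in the sample size, as in [GT56]. All constants depend only on $\xi$.

**Step 1: a bound that is nearly tight under $q$.** Let $\nu(G)$ be the maximum matching size of a list $G$ of types, and let $L=\lceil\xi^{-3}\rceil$. For $B\subseteq U$, call a type $x$ *long* if $|x\setminus B|>L$. Let $G_B$ be the graph obtained by deleting $B$ and the long arrivals. Define
$$\nu_B(G)=|B|+\#\{\text{long arrivals}\}+\nu(G_B).$$
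Then $\nu_B(G)\ge\nu(G)$. Adding an arrival raises $\nu_B$ by 0 or 1, so changing one arrival changes it by at most 1.

For every $G$ with $n$ arrivals, equality holds for some $B$ that is a union of at most $n/L$ of its types. To see this, use König's theorem to choose $S\subseteq U$ with
$$\nu(G)=|S|+\#\{x\in G:x\not\subseteq S\}.$$
Start with $B=\emptyset$. While some arrival $x\subseteq S$ is long, replace $B$ by $B\cup x$. This stops within $n/L$ steps, and then no long arrival is contained in $S$. The set $S\setminus B$ and the remaining arrivals not contained in $S$ cover $G_B$. Hence $\nu_B(G)\le\nu(G)$.

Now let $G=(x_1,\dots,x_n)\sim q^n$ and $\mu=\min_B\mathbb E_q\nu_B$. There are at most $(eL)^{n/L}$ index sets $I$ of size at most $n/L$. For each, put $B_I=\bigcup_{i\in I}x_i$. Conditioned on $(x_i)_{i\in I}$, the variable $\nu_{B_I}(G)$ has mean at least $\mu-n/L$ and satisfies the moment bound of Lemma 2.2. The maximal inequality for subgaussian variables gives
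$$\mathrm{OPT}(q)=\mathbb E\min_I\nu_{B_I}(G)\ge\mu-\frac nL-n\sqrt{\frac{\ln(eL)}{2L}}\ge\mu-\xi n .$$
Fix a set $B$, depending only on $q$, with $\mathbb E_q\nu_B\le\mathrm{OPT}(q)+\xi n$.

**Step 2: a local approximation.** Let $G$ have at most $n$ arrivals. Delete from $G_B$ the offline vertices of degree above $D=\lceil L/\xi\rceil$. There are at most $\xi n$ of them. The remaining graph $G'$ has maximum degree at most $D$.

For $z\in[0,1]^{E(G')}$, write $z(v)=\sum_{e\ni v}z_e$ and
$$J(z)=\sum_ez_e-\frac1{2\xi}\sum_v(z(v)-1)_+^2 .$$
Removing the excess at each vertex turns $z$ into a fractional matching, and $u-u^2/(2\xi)\le\xi/2$ for all $u$. Hence
$$\nu(G')\le\max J\le\nu(G')+\xi n .$$

The function $J$ is concave, and its gradient is $\gamma$-Lipschitz for $\gamma=2D/\xi$. After $k$ steps from 0 with step size $1/\gamma$, projected gradient ascent is within $\gamma\|z^*\|^2/(2k)$ of the maximum, where $z^*$ is a maximizer [BT09, Theorem 3.1]. Since $\|z^*\|^2\le Dn$, taking $k=\lceil D^2/\xi^2\rceil$ gives error at most $\xi n$. With $z^{(k)}$ the last iterate, define
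$$\Phi(G)=|B|+\#\{\text{long arrivals}\}+J(z^{(k)}).$$
Then $|\Phi-\nu_B|\le2\xi n$.

The function $\Phi$ is a sum of one bounded term per vertex. For a vertex of $G'$, that term depends only on a ball of constant radius in $G'$. Adding, removing or changing one arrival alters boundedly many edges of $G'$. It therefore changes $\Phi$ by at most a constant $C$.

**Step 3: extrapolation.** Draw $G\sim p^n$ and retain each arrival independently with probability $t$. Let $f_p(t)$ be the expectation of $\Phi/n$ on the retained arrivals. It is a polynomial in $t$.

Fix $G$. Each vertex term can be computed by a decision tree that asks whether given arrivals were retained. The tree explores the relevant ball. At each offline vertex, it asks about its neighbors in $G_B$ until it has found $D+1$ retained ones or none remain. Every path in the tree thus has at most a constant number $M$ of positive answers.

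The expectation of the term is a sum, over leaves, of bounded values times $t^i(1-t)^j$, with $i\le M$. For complex $\zeta$ with $|1-\zeta|<1$, put $t=1-|1-\zeta|$. Then
$$|\zeta^i(1-\zeta)^j|\le(2/t)^M\,t^i(1-t)^j ,$$
and the leaf probabilities $t^i(1-t)^j$ sum to 1. So the polynomials $f_p-f_q$, over all $n$, $p$ and $q$, are uniformly bounded on each compact subset of the disc $|1-\zeta|<1$.

It follows that there are a finite set $T\subset(0,\xi]$ and $\delta>0$ such that
$$\max_{t\in T}|f_p(t)-f_q(t)|\le\delta\quad\Longrightarrow\quad|f_p(1)-f_q(1)|\le\xi .\tag{3}$$
Otherwise some sequence of these polynomials would tend to 0 at every rational in $(0,\xi]$, while exceeding $\xi$ in absolute value at 1. By Montel's theorem, a subsequence would converge locally uniformly to a holomorphic function on the disc. This function would vanish on $(0,\xi]$ but not at 1, contradicting the identity theorem.

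**Step 4: the test.** For each $t\in T$, evaluate $\Phi/n$ on the first $\lfloor tn\rfloor$ samples. Pass if every value is within $\delta/2$ of $f_q(t)$.

The retained arrivals in Step 3 are $\mathrm{Bin}(n,t)$ many IID samples, so each observed value has mean $f_p(t)+O(n^{-1/2})$. By Lemma 2.2, all the values are within $\delta/4$ of $f_p(t)$, except with probability $e^{-\Omega(n)}$. Assume that they are.

If $\mathrm{TV}(p,q)\le\eta':=\delta/(4C)$, coupling gives $|f_p(t)-f_q(t)|\le\delta/4$, so the test passes. Conversely, if the test passes, then (3) applies and
$$\mathrm{OPT}(p)\le\mathbb E_p\nu_B\le nf_p(1)+2\xi n\le nf_q(1)+3\xi n\le\mathbb E_q\nu_B+5\xi n\le\mathrm{OPT}(q)+6\xi n .\qquad∎$$
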